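\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\VF}{\mathcal{V}}
\newcommand{\GS}{\texttt{GS}}
\newcommand{\pt}{\noindent$\blacktriangleright$ }

\title{The Exact Price of Always Hiring\\ in Matching Markets with Interviews}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mirfakhar et al.\ showed that interviews give bounded regret in a decentralized matching market, provided that firms which are still learning may defer hiring. We determine exactly what is lost when they may not. Suppose that each firm hires its empirically best applicant, and let $\Delta$ be the minimum preference gap. Under any policy with the usual guarantee of $\mathrm{polylog}(T)/\Delta^2$ unstable rounds, and in every market, each agent is rejected at least $(1-o(1))\sqrt{2\log_2T}$ times by every firm that it prefers to its best stable partner. This holds even with unlimited interviews and a coordinator for the agents. We give a decentralized algorithm, with two interviews per round and vacancy-only feedback, that learns the agent-optimal stable matching and attains this bound for all pairs at once, including the constant. If the guarantee is relaxed to $\mathrm{polylog}(T)/\Delta^{2p}$ with $p>1$, the exact rate is $\log\log T/\log p$. With arbitrary dependence on the instance, it is $\log^*T$. Finally, no hiring rule without deferral avoids growth of order $\log^*T$, unless all agents have different first choices.
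\end{abstract}

\section{Introduction}

In a two-sided market, $n$ agents and $m$ firms rank each other, and a matching is stable if no agent and firm would both rather be together~\cite{gs}. When the rankings must be learned from noisy matches~\cite{das,liu20}, regret over $T$ rounds is of order $\log T$~\cite{sbs,kong}. Mirfakhar, Wang, Xu, Beyhaghi and Hajiesmaili~\cite{src} added cheap pre-match \emph{interviews} to this model. They obtained regret independent of $T$, even when both sides are uncertain.

\medskip\noindent\textbf{An unpriced ingredient: deferral.}
The decentralized algorithms of~\cite{src} also need the firms' help. A firm that regrets an earlier rejection turns away all its applicants for a round, and the resulting vacancy invites the rejected agent back. An example in~\cite{src} shows that the dynamics can get stuck without such a \emph{deferral}. It leaves open whether better agent policies could do without it. This matters because a platform can advise applicants more easily than it can persuade employers to leave positions empty.

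\medskip\noindent\textbf{Model at a glance.}
We use the model of~\cite{src} with deferral removed. Agents interview firms, both sides receive private noisy signals, and each agent applies to one interviewed firm. A firm with applicants hires one of them. Our main case is the non-strategic uncertain firm of~\cite{src}, which hires the applicant with the highest empirical mean. We call such a firm \emph{myopic}.

\medskip\noindent\textbf{A guiding question and technical challenges.}
\emph{If firms always hire, how often must an agent return to a firm that has rejected it?} The following heuristic predicts the answer. At time $t$, a firm whose gap between two applicants is below $t^{-1/2}$ still orders them roughly by a coin flip. After $k$ identical decisions, this possibility is discounted by $2^{-k}$, so the agent can afford to wait until time $2^kt$. The $k$-th attempt then occurs near time $2^{k^2/2}$, which gives $\sqrt{2\log_2T}$ attempts.

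There are two obstacles to a proof. (1) \emph{Agents control the interviews.} They can freeze some of a firm's estimates and use them as thresholds against which to measure others. A lower bound must show that such experiments cannot replace direct rejections. (2) \emph{Decisions are not independent coin flips.} They share samples, the signals may be very skewed, and a wrong matching can have many causes. An upper bound must nevertheless gain a full factor of two from each repetition.

\begin{table}[t]
\centering\small
\caption{Optimal growth in $T$. The three myopic rows give the number of rejections of an agent by each firm it prefers to its best stable partner, up to a factor $1+o(1)$. Our lower bounds allow full observation of applications and hires.}
\medskip
\begin{tabular}{@{}lllll@{}}
\toprule
Firms & Gap dependence & Feedback used & Growth & Reference\\
\midrule
May defer & $\Delta^{-2}$ & Vacancy-only & $O(1)$ regret & \cite{src}\\
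\midrule
Myopic & $\Delta^{-2}$ & Vacancy-only & $\sqrt{2\log_2T}$ & Thms.~\ref{thm:lb}, \ref{thm:ub}\\
Myopic & $\Delta^{-2p}$, $p>1$ & None & $\log\log T/\log p$ & Thms.~\ref{thm:lb}, \ref{thm:fixed}\\
Myopic & Arbitrary & None & $\log^*T$ & Thms.~\ref{thm:star}, \ref{thm:fixed}\\
\midrule
Best rule without deferral & $\Delta^{-2}$ or arbitrary & Vacancy-only & $\Theta(\log^*T)$ & Thms.~\ref{thm:star}, \ref{thm:signal}\\
\bottomrule
\end{tabular}
\end{table}

\medskip\noindent\textbf{Contributions.}
Let $u_a^*$ be agent $a$'s value for its best stable partner, and let $\HH_a$ be the set of firms that $a$ prefers to that partner. Let $R_a^+(T)$ be the expected sum of $a$'s per-round shortfalls below $u_a^*$. Call a policy \emph{efficient} if it has $\mathrm{polylog}(T)/\Delta^2$ unstable rounds in expectation. Our main result is that with myopic firms, for every instance and every agent,
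\begin{equation}\label{eq:main}
\min_{\text{efficient policies}}\ \liminf_{T\to\infty}\frac{R_a^+(T)}{\sqrt{2\log_2T}}=u_a^*\,|\HH_a| .
\end{equation}
The right side is what $a$ loses in one run of the Gale--Shapley algorithm. It does not involve the sizes of the gaps or the noise.

\smallskip
\pt\emph{A lower bound for every market.} Every rejection of the Gale--Shapley algorithm must be repeated $(1-o(1))\sqrt{2\log_2T}$ times, almost surely (Theorem~\ref{thm:lb}).

\smallskip
\pt\emph{An exactly optimal decentralized algorithm.} A single algorithm attains~\eqref{eq:main} for all instances and agents (Theorem~\ref{thm:ub}). The gap enters its regret only through an additive term $O(m\log^3m/\Delta^2)$.

\smallskip
\pt\emph{The trade-off with gap dependence.} Weaker guarantees replace $\sqrt{2\log_2T}$ in~\eqref{eq:main} by $\log\log T/\log p$ or by $\log^*T$, with the same constant. These rates need no public feedback (Theorem~\ref{thm:fixed}).

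\smallskip
\pt\emph{Deferral is necessary for bounded regret.} Firms that encode messages in their choice of applicant can reduce the efficient rate to $\log^*T$, but no further (Theorems~\ref{thm:star} and~\ref{thm:signal}). The $\sqrt{\log T}$ and $\log^*T$ lower bounds also hold for the signed regret of~\cite{src}, already in $\alpha$-reducible markets (Appendix~\ref{app:opt}).

\section{Model and Preliminaries}

There are agents $a_1,\dots,a_n$ and firms $f_1,\dots,f_m$, with $2\le n\le m$. An instance $\nu$ assigns to each pair $(a,f)$ two distributions $\mathcal D_{a,f}$ and $\mathcal D_{f,a}$ on $[0,1]$, with means $u_{a,f}$ and $u_{f,a}$. The means define strict preferences, and everyone prefers any partner to none. The gap $\Delta=\Delta(\nu)$ is the smallest difference between two means of the same participant. Let $\mu^*$ be the agent-optimal stable matching, and put
\[
u_a^*=u_{a,\mu^*(a)},\qquad \HH_a=\{f:u_{a,f}>u_a^*\}.
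\]
Some $\HH_a$ is nonempty exactly when two agents share a first choice.

We write $\lg=\log_2$. The number of applications of $\lg$ needed to bring $T$ to at most $1$ is $\log^*T$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

\medskip\noindent\textbf{Decision Process.} Round $t$ has three stages.

\smallskip
\pt\emph{Interviews.} Each agent interviews a set of firms. For each interviewed pair, $a$ privately sees a draw from $\mathcal D_{a,f}$ and $f$ privately sees a draw from $\mathcal D_{f,a}$. We view these signals as read in order from $2nm$ independent i.i.d.\ \emph{stacks}. The averages of the signals read so far are $\hat u_{a,f}(t)$ and $\hat u_{f,a}(t)$.

\smallskip
\pt\emph{Applications.} Each agent applies to one interviewed firm or abstains. Each firm with applicants hires one and rejects the rest, which gives a matching $M_t$. Matched participants receive fresh private draws as rewards. We set $u_{a,\emptyset}=0$.

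\smallskip
\pt\emph{Feedback.} Each agent learns whether it was hired. Under \emph{vacancy-only} feedback it also sees the set $\VF(t)$ of unmatched firms.

\medskip\noindent\textbf{Regret and Rejections.}
Let $K_{a,f}(T)$ be the number of times that $f$ rejects $a$ in the first $T$ rounds. Define
\[
R_a(T)=\E\sum_{t\le T}\bigl(u_a^*-u_{a,M_t(a)}\bigr),\qquad
R_a^+(T)=\E\sum_{t\le T}\bigl(u_a^*-u_{a,M_t(a)}\bigr)^+ .
\]
The first is the optimal regret of~\cite{src}. The second does not let gains in unstable rounds cancel losses. Let $U(T)$ be the expected number of rounds $t\le T$ in which $M_t$ is unstable, which is the binary stable regret of~\cite{basu}. Let $U^*(T)\ge U(T)$ be the expected number in which $M_t\ne\mu^*$. Then
\begin{equation}\label{eq:rel}
R_a(T)\le R_a^+(T)\le U^*(T),\qquad R_a^+(T)\ge u_a^*\sum_f\E K_{a,f}(T).
\end{equation}

\subsection{Action Space for Firms that Always Hire}
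A \emph{myopic} firm hires the applicant that maximizes $\hat u_{f,a}(t)$, breaking ties by a fixed order. A general \emph{hiring rule} may choose any applicant. It may use the firm's private observations, its own randomness, and the whole history of interviews, applications and hires. In both cases a lone applicant is hired.

\subsection{Algorithmic Paradigms and Preliminaries}
A \emph{centralized} policy controls all agents and may interview every pair in every round. It sees everything except the firms' private information. In this last respect it differs from the allocator of~\cite{src}, which reads the firms' estimates. In a \emph{decentralized} policy, each agent uses only its own observations and the stated feedback. Policies know $n$, $m$ and the round number. They do not know $\Delta$, and they do not know $T$ except in Proposition~\ref{prop:bern}.

\begin{definition}
For $p\ge1$, a policy is \emph{$p$-efficient} if there is a constant $C$, possibly depending on $n$ and $m$, such that
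\[
U(T)\le C(\lg T)^C\Delta^{-2p}\qquad\text{for all instances and all }T\ge2 .
\]
It is \emph{efficient} if it is $1$-efficient. It is \emph{consistent} if on each instance $U(T)=O(T^\gamma)$ for some $\gamma<1$, with constants that may depend on the instance.
\end{definition}

These conditions allow convergence to any stable matching. Efficiency is the standard form of guarantee in this literature~\cite{kong,basu,ath}.

Our algorithms use two interviews per round, chosen as in~\cite{src}. Agent $a_i$ interviews the firm it applies to and the round-robin firm $f_{((t+i)\bmod m)+1}$. In a \emph{$\GS$ run at time $t$}, the agents freeze their estimated lists at the end of round $t$. In each subsequent round, every agent applies to the first firm on its list that has not rejected it during the run. The run ends with the first round that has no rejection.

\section{Centralized Learning}\label{sec:cent}

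We prove the lower bounds for centralized policies, so they apply under both feedback models of~\cite{src}. Put
\[
g_1(T)=\sqrt{2\lg T},\qquad g_p(T)=\frac{\lg\lg T}{\lg p}\quad(p>1).
\]

\begin{theorem}\label{thm:lb}
Let firms be myopic and let the policy be $p$-efficient. For every instance, every agent $a$ and every $f\in\HH_a$,
\[
\liminf_{T\to\infty}\frac{K_{a,f}(T)}{g_p(T)}\ge1\qquad\text{almost surely}.
\]
Consequently $\liminf_T R_a^+(T)/g_p(T)\ge u_a^*|\HH_a|$.
\end{theorem}

\begin{proof}[Proof Sketch]
For each $s$ we build an instance with gap of order $2^{-s/2}$ in which $f$ ranks $a$ first. We compress the signals of $f$ into a short interval and add slightly biased noise to its signals about $a$. We also move the agents below $a$ downward, one at a time, so that comparisons with them reveal nothing. The new instance reproduces the original history with probability nearly $2^{-K_{a,f}(2^s)}$. Efficiency then limits the wait until the next rejection. The proof is in Appendix~\ref{app:lb}.
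\end{proof}

\begin{theorem}\label{thm:star}
Fix a consistent policy, an instance, an agent $a$ and a firm $f\in\HH_a$.

(i) With myopic firms, $\E K_{a,f}(T)\ge\log^*T-O(1)$.

(ii) With arbitrary hiring rules, $\sum_b\E K_{b,f}(T)\ge\log^*T-O(1)$.

\noindent The $O(1)$ terms depend on the instance, the policy and the hiring rules.
\end{theorem}

Part (ii) holds because a firm with a single applicant cannot reveal that it has changed its mind. Both proofs use the assumed guarantee only on $\nu$ and on instances that differ from $\nu$ in the distributions of $f$.

\section{Decentralized Learning}\label{sec:dec}

\subsection{Coordinated Algorithm with Vacancy-Only Feedback}\label{sec:backoff}

Algorithm~\ref{alg:main} alternates between playing a matching and \emph{auditing} it with a fresh $\GS$ run. The \emph{streak} $j$ counts how many consecutive audits have repeated their predecessor exactly. An agent reports a discrepancy by abstaining, which is the signaling device of~\cite{src}. An audit at time $t$ that ends with streak $j$ is followed by an audit at time $\rho_jt$, where
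\[
\lg\rho_j=\max\{3,\lfloor y-\sqrt y\rfloor\},\qquad y=(j-j_0)^+,\qquad j_0=\lceil\lg m\rceil .
\]

\begin{algorithm}[h]
\caption{Audits with Back-off (agent $a$)}\label{alg:main}
\begin{algorithmic}[1]
\State Interview round-robin and abstain in rounds $1,\dots,m^2$; set $t\gets m^2$
\Loop
\State Take part in a $\GS$ run at time $t$, until a round with $|\VF|=m-n$
\State Let $f$ be the resulting partner; record own applications and outcomes in the run
\State \emph{Check round:} apply to $f$ if there was a previous audit with the same record; else abstain
\State Set $j\gets j+1$ if $|\VF|=m-n$ in the check round; else set $j\gets0$
\State Apply to $f$ through round $\rho_jt$; set $t\gets\rho_jt$
\EndLoop
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Regret Guarantee.} The next theorem and Theorem~\ref{thm:lb} together prove~\eqref{eq:main}.

\begin{theorem}\label{thm:ub}
Let firms be myopic. There are quantities
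\[
\kappa(T)=\sqrt{2\lg T}+O\bigl((\lg T)^{1/4}+\log m\bigr),\qquad
\Gamma=O\Bigl(m^2+\frac{m\log^3m}{\Delta^2}\Bigr),
\]
with absolute implied constants, such that on every instance and for all $T\ge2$, Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:ub}
\begin{gathered}
\E K_{a,f}(T)\le\one\{f\in\HH_a\}\,\kappa(T)+\Gamma,\qquad
R_a^+(T)\le u_a^*|\HH_a|\,\kappa(T)+\Gamma,\\
U^*(T)\le\sum_a|\HH_a|\,\kappa(T)+\Gamma .
\end{gathered}
\end{equation}
In particular, the algorithm is efficient.
\end{theorem}

\begin{proof}[Proof Sketch]
Once all estimates are accurate, the streak grows forever and at most $\kappa(T)$ audits remain. The danger is a long streak of wrong audits, followed by a long wait in a wrong matching. Since the agents compare entire runs, repeating a wrong audit requires repeating one particular wrong comparison. Anti-concentration shows that each repetition has probability at most about $1/2$. This offsets the growth of $\rho_j$. The proof is in Appendix~\ref{app:ub}.
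\end{proof}

\subsection{Coordination-Free Algorithm without Public Feedback}

Under weaker guarantees, a schedule fixed in advance is optimal. Given a nondecreasing function $\phi$, put $t_1=m^2$ and $t_{k+1}=\max\{2t_k,\lceil\phi(t_k)\rceil\}$. The agents start a new $\GS$ run at every $t_k$ and follow its application rule until $t_{k+1}$. They need to see only their own rejections.

\begin{theorem}\label{thm:fixed}
With myopic firms, this policy satisfies~\eqref{eq:ub} with the following parameters.

(i) If $\phi(t)=t^p$ with $p>1$, then $\kappa(T)=g_p(T)+1$ and $\Gamma=O_p\bigl(m^2+(m\log m/\Delta^2)^p\bigr)$. The policy is $p$-efficient.

(ii) If $\phi(t)=2^{\sqrt t}$, then $\kappa(T)=\log^*T+O(1)$ and $\Gamma$ is a finite function of $m$ and $\Delta$. The policy is consistent.
\end{theorem}

\subsection{Firms that Signal through Their Hires}

A myopic firm reveals the order of its estimates but not its confidence in them. A cooperating firm can reveal both whenever it has two applicants.

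\begin{theorem}\label{thm:signal}
Suppose that firms also see $\VF(t)$. There are hiring rules and a decentralized policy, with two interviews per round and vacancy-only feedback, such that on every instance
\[
U^*(T)\lesssim m^2\log^*T+m^2\log m+\frac{m\log m}{\Delta^2}.
\]
\end{theorem}

\medskip\noindent\textbf{Conclusion.}
Without deferral, rejected agents must keep reapplying, however many interviews they have. With myopic firms and the standard gap dependence, the asymptotic cost is exactly that of $\sqrt{2\lg T}$ runs of Gale--Shapley. Weaker guarantees or cooperating firms lower this cost but do not make it bounded. Appendices~\ref{app:opt}--\ref{app:open} discuss signed regret and known horizons, earlier work, and open questions.

\begin{thebibliography}{99}\small
\bibitem{ath} A. Athanasopoulos, A.-M. George, and C. Dimitrakakis. Probably correct optimal stable matching under two-sided uncertainty. arXiv:2607.04824, 2026.
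\bibitem{basu} S. Basu. Competing bandits in matching markets via super stability. arXiv:2506.15926, 2025.
\bibitem{bss} S. Basu, K. A. Sankararaman, and A. Sankararaman. Beyond $\log^2(T)$ regret for decentralized bandits in matching markets. ICML, 2021.
\bibitem{hints} A. Bhaskara, S. Gollapudi, S. Im, K. Kollias, and K. Munagala. Online learning and bandits with queried hints. ITCS, 2023.
\bibitem{chen} J. Chen, M. Gao, and Z. Zhang. Decentralized dynamic stable matching. arXiv:2610.41912, 2026.
\bibitem{das} S. Das and E. Kamenica. Two-sided bandits and the dating market. IJCAI, 2005.
\bibitem{deg} R. Degenne, E. Garcelon, and V. Perchet. Bandits with side observations: bounded vs.\ logarithmic regret. arXiv:1807.03558, 2018.
\bibitem{gs} D. Gale and L. S. Shapley. College admissions and the stability of marriage. \emph{Amer. Math. Monthly} 69:9--15, 1962.
\bibitem{harris} T. E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.} 56:13--20, 1960.
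\bibitem{jin} T. Jin, J. Tang, P. Xu, K. Huang, X. Xiao, and Q. Gu. Almost optimal anytime algorithm for batched multi-armed bandits. ICML, 2021.
\bibitem{kong} F. Kong and S. Li. Player-optimal stable regret for bandit learning in matching markets. SODA, 2023.
\bibitem{trickle} P. Levis, N. Patel, D. Culler, and S. Shenker. Trickle: a self-regulating algorithm for code propagation and maintenance in wireless sensor networks. NSDI, 2004.
\bibitem{liu20} L. T. Liu, H. Mania, and M. I. Jordan. Competing bandits in matching markets. AISTATS, 2020.
\bibitem{maran} D. Maran et al. Bandits with ranking feedback. NeurIPS, 2024.
\bibitem{src} A. Mirfakhar, X. Wang, M. Xu, H. Beyhaghi, and M. Hajiesmaili. Two-sided time-independent regret for matching markets with limited interviews. arXiv:2602.12224, 2026.
\bibitem{pagare} T. Pagare and A. Ghosh. Explore-then-commit algorithms for decentralized two-sided matching markets. ISIT, 2024.
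\bibitem{sbs} A. Sankararaman, S. Basu, and K. A. Sankararaman. Dominate or delete: decentralized competing bandits in serial dictatorship. AISTATS, 2021.
\end{thebibliography}

\appendix

\section{General Notation, Lemmas, and Observations}

We use Pinsker's inequality, the bound $\mathrm{KL}\le\chi^2$, and the following standard results. Let $S(N)$ be the centered sum of the first $N$ terms of an i.i.d.\ sequence in $[0,1]$ with variance $\sigma^2$.
\begin{itemize}
\item \emph{Maximal Hoeffding:} $\Pr(\exists N\ge N_0:|S(N)|\ge Nw)\le2e^{-2N_0w^2}$.
\item \emph{Maximal Bernstein:} $\Pr(\max_{N\le N_0}|S(N)|>\sqrt{2N_0\sigma^2x}+x)\le2e^{-x}$.
\item \emph{Berry--Esseen:} if independent centered variables are bounded by $b$ and have total variance $\varsigma^2>0$, the distribution function of their sum is uniformly within $O(b/\varsigma)$ of that of $\mathcal N(0,\varsigma^2)$.
\item \emph{Harris}~\cite{harris}: for events that are all nonincreasing in a family of independent real variables, the probability of the intersection is at least the product of the probabilities.
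\end{itemize}

\begin{observation}\label{obs:block}
Let $f\in\HH_a$ in $\nu$. Suppose that $\nu'$ differs from $\nu$ only in the distributions of $f$, and that $f$ ranks $a$ first in $\nu'$. Then no matching is stable in both instances.
\end{observation}
\begin{proof}
In a stable matching of $\nu$, agent $a$ gets value at most $u_a^*<u_{a,f}$. Hence $(a,f)$ blocks it in $\nu'$.
\end{proof}

The \emph{transcript} of a $\GS$ run is its sequence of applications and hires. The run is \emph{correct} if its transcript is the one produced when all choices follow the true preferences. Otherwise it is \emph{wrong}.

\begin{lemma}\label{lem:gs}
Whichever applicants the firms hire, a $\GS$ run ends within $n(n-1)+1$ rounds, with all agents matched. A correct run ends at $\mu^*$. In a correct run, $a$ applies only to $\HH_a\cup\{\mu^*(a)\}$, and it is rejected once by each firm in $\HH_a$ and by no other firm.
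\end{lemma}
\begin{proof}
A hired agent reapplies, so an occupied firm stays occupied. The firms that have rejected $a$ are therefore held by distinct other agents, and there are at most $n-1$ of them. Every round but the last contains a rejection, which gives the bound. A correct run is agent-proposing deferred acceptance, which ends at $\mu^*$~\cite{gs}.
\end{proof}

Put $W=m/\Delta^2$ and $\psi(t)=\min\{1,8m^2e^{-t/(2W)}\}$. Let $\mathbb T=\{2^rm^2:r=0,1,\dots\}$. Let $\Lambda$ be the last round in which some estimate is undefined or has error at least $\Delta/2$. With myopic firms, every run at a time $t>\Lambda$ is correct.

\begin{lemma}\label{lem:conc}
Under round-robin interviewing, $\Pr(\Lambda\ge t)\le\psi(t)$. Moreover,
\[
\sum_{t\in\mathbb T}t\,\psi(t)^{1/4}\lesssim W\log m,\qquad
\E\Lambda^p=O_p\bigl((W\log m)^p\bigr)\quad(p\ge1),
\]
and $\E\,2^{\sqrt\Lambda}$ is bounded by a function of $m$ and $\Delta$.
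\end{lemma}
\begin{proof}
By round $t$, every stack has been read at least $\lfloor t/m\rfloor$ times. Maximal Hoeffding gives
\[
\Pr(\Lambda\ge t)\le4nm\,e^{-\lfloor t/m\rfloor\Delta^2/2}\le8m^2e^{-t/(2W)}.
\]
As $\psi$ is nonincreasing, the sum is at most $2\int_0^\infty\psi^{1/4}=4W\ln(8m^2)+16W$. The moment bounds follow by integrating the tail.
\end{proof}

\section{Deferred Proofs from Section~\ref{sec:cent}}\label{app:lb}

Let $\omega$ denote all the randomness of the process under $\nu$: stacks, rewards and internal seeds. It determines the entire infinite history. Two coupled processes \emph{agree} in a round if they have the same interviews, applications and hires.

\subsection{Coupling with a Nearly Tied Market}

\begin{lemma}\label{lem:couple}
Let firms be myopic. Fix a policy, an instance $\nu$, a pair with $f\in\HH_a$, and $q\in(0,1/2)$. There are a constant $c_0>0$, an almost surely positive function $c(\omega)$, and instances $\nu_1,\nu_2,\dots$ with the following properties.

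(i) The instance $\nu_s$ differs from $\nu$ only in the distributions of $f$. In $\nu_s$, firm $f$ ranks $a$ first, and $\Delta(\nu_s)\ge c_02^{-s/2}$.

(ii) Let $\tau\le\infty$ be the first round after $2^s$ in which $f$ rejects $a$ under $\nu$. The processes under $\nu$ and $\nu_s$ can be coupled so that, given $\omega$, they agree in all rounds before $\tau$ with probability at least $c(\omega)\,q^{K_{a,f}(2^s)}$.
\end{lemma}

\begin{proof}
\textbf{The instances.} Let $b_1,\dots,b_r=a$ be the agents that $f$ ranks no higher than $a$ in $\nu$, listed from worst to best. Put
\[
\lambda_i=8^{-i},\qquad\eta=(\tfrac12-q)\,2^{-s/2},\qquad\varepsilon=\lambda_r\eta/4 .
\]
Replace each signal $Y$ of $f$ about an agent $b$ by $\frac12+\varepsilon Y+\xi$, where the \emph{perturbation} is
\[
\xi=\begin{cases}-\lambda_iB&\text{if }b=b_i,\ i<r,\\ \lambda_rZ&\text{if }b=a,\\ 0&\text{otherwise.}\end{cases}
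\]
Each signal uses a fresh $B$ or $Z$, independent of $\omega$. Here $B$ is a fair bit, $\Pr(Z=0)=1/2$, and $\Pr(Z=\pm1)=(1\pm\eta)/4$.

The new signals lie in $[0,1]$. Their mean is $\frac12+\varepsilon u_{f,b}$, shifted by $-\lambda_i/2$ for $b_i$ with $i<r$ and by $2\varepsilon$ for $a$. Thus $a$ is ranked first and all gaps are at least $\varepsilon\Delta(\nu)$. This proves (i).

\medskip\noindent\textbf{An event whose probability does not depend on $s$.} Fix $\omega$, and let $N_b(t)$ count the interviews of $b$ with $f$ through round $t$ under $\nu$. An agent that applies to $f$ infinitely often has $N_b(t)\to\infty$. By the strong law, for almost every $\omega$ there is a round $t_1$ after which the estimates of $f$ order its applicants strictly and correctly in every round.

Define $L_i=N_{b_i}(t_i)$ and $t_1<\dots<t_r$ recursively. Choose $t_{i+1}$ so that $N_{b_i}(t)>2L_i$ in every round $t\ge t_{i+1}$ in which $b_i$ applies to $f$. This is possible because $b_i$ either applies to $f$ finitely often or has $N_{b_i}(t)\to\infty$. Let $A$ be the event that both of the following hold:
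\begin{itemize}
\item for each $i<r$, the first $L_i$ bits for $b_i$ are zero, and the average of its first $N$ bits is at least $1/4$ for all $N>2L_i$;
\item $Z_1=\dots=Z_{L_r}=0$.
\end{itemize}
The probability $c(\omega)=\Pr(A\mid\omega)$ does not depend on $s$. It is positive: follow each block of zeros by a long block of ones, and use that a random walk with steps $B-1/4$ is almost surely bounded below.

\medskip\noindent\textbf{A factor $q$ for each rejection.} Let $A_s$ be the event that $\sum_{l\le N_a(t)}Z_l\le0$ for every round $t\le2^s$ in which $f$ rejects $a$ under $\nu$. Condition on $\omega$ and $A$. Each of these $K_{a,f}(2^s)$ inequalities involves at most $2^s$ independent copies of $Z$. If $\eta$ were zero, each would have probability at least $1/2$ by symmetry. The $\chi^2$-divergence of $Z$ from its symmetric version is $\eta^2/2$. By Pinsker's inequality, each has probability at least $\frac12-\eta2^{s/2}/2\ge q$. They are all nonincreasing in the $Z_l$, so Harris's inequality gives
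\[
\Pr(A\cap A_s\mid\omega)\ge c(\omega)\,q^{K_{a,f}(2^s)} .
\]

\noindent\textbf{Agreement on $A\cap A_s$.} Suppose that the processes agree before a round $t<\tau$. The policy and the other firms have the same observations in both, so it suffices to check the hire of $f$. Let $w$ be its hire under $\nu$.

If $t\le t_1$, all perturbations read so far vanish. The new estimates are then an increasing affine function of the old ones, and $f$ hires $w$.

Now let $t>t_1$. Every other applicant has average perturbation at most zero. For $a$ this follows from $A_s$, because a rejection before $\tau$ occurs by round $2^s$. Hence $w$ is still hired if its perturbations so far all vanish. Otherwise $w=b_i$ for some $i\le r$, and $t>t_i$. Since $t>t_1$, every other applicant is some $b_l$ with $l<i$. As $t>t_{l+1}$, the new estimate of $b_l$ is at most
\[
\tfrac12+\varepsilon-\lambda_l/4\le\tfrac12+\varepsilon-2\lambda_i<\tfrac12-\lambda_i .
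\]
The new estimate of $w$ is at least $\frac12-\lambda_i$, so $f$ again hires $w$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}
\begin{proof}
Fix $q\in(0,1/2)$, and write $\beta=\lg(1/q)$ and $K=K_{a,f}$. For integers $s,h\ge1$, let $E_{s,h}$ be the following event under $\nu$: firm $f$ does not reject $a$ in $(2^s,2^{s+h}]$, and at least half of the first $2^{s+h}$ rounds are stable. Lemma~\ref{lem:couple}, Observation~\ref{obs:block} and $p$-efficiency give
\[
2^{s+h-1}\,\E\bigl[c(\omega)\,q^{K(2^s)}\one_{E_{s,h}}\bigr]\le U_{\nu_s}(2^{s+h})\le C(s+h)^Cc_0^{-2p}\,2^{ps}.
\]
Since $\sum_{s,h}(s+h)^{-3}<\infty$, it follows that
\[
\E\Bigl[c(\omega)\sum_{s,h\ge1}\frac{2^{\,h-(p-1)s-\beta K(2^s)}}{(s+h)^{C+3}}\,\one_{E_{s,h}}\Bigr]<\infty .
\]
Thus the inner sum is almost surely finite.

By Markov's inequality, the probability that more than half of the first $2^r$ rounds are unstable is at most $2U_\nu(2^r)/2^r$, which is summable in $r$. By Borel--Cantelli, the stability condition in $E_{s,h}$ almost surely holds whenever $s+h$ is large. So there is an almost surely finite $D=D(\omega)$ such that, for all $s,h\ge1$,
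\begin{equation}\label{eq:wait}
K(2^{s+h})=K(2^s)\quad\Longrightarrow\quad h\le(p-1)s+\beta K(2^s)+D\lg(s+h).
\end{equation}
In particular there are infinitely many rejections.

Let $s_k$ be the binary logarithm of the time of the $k$-th rejection. Take $s=\lceil s_k\rceil$ and $s+h=\lceil s_{k+1}\rceil-1$. If $h\ge1$, then~\eqref{eq:wait} applies with $K(2^s)=k$. Otherwise $s_{k+1}\le s_k+2$. In either case, for some finite $D'(\omega)$ and all large $k$,
\[
s_{k+1}\le p\,s_k+\beta k+D'\lg s_{k+1}.
\]

For $p=1$, summing gives $s_k\le\beta k^2/2+O(k\lg s_k)$. This first implies $\lg s_k=O(\lg k)$, and then $s_k\le(\beta/2+o(1))k^2$. Since $\lg T<s_{K(T)+1}$, we get $\liminf K(T)/g_1(T)\ge\beta^{-1/2}$. Now let $q\uparrow1/2$ along a sequence.

For $p>1$, fix any $p'>p$. For large $k$ we have $s_{k+1}\le p's_k+O(k)$, and so $s_k=O((p')^k)$. Thus $\lg\lg T\le K(T)\lg p'+O(1)$. Now let $p'\downarrow p$.

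The regret bound follows from Fatou's lemma and~\eqref{eq:rel}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:star}}
\begin{proof}
In case (i), call a round a \emph{test} if $f$ rejects $a$. Form $\nu'$ by dividing all signals of $f$ by $4$ and adding $3B/4$ to each signal about $a$, with a fresh fair bit $B$. If the first $t$ bits vanish, the processes agree through round $t$. They then continue to agree until the next test under $\nu$, because raising the estimate of $a$ can only change a decision in which $a$ loses.

In case (ii), call a round a \emph{test} if $f$ has at least two applicants. Form $\nu'$ by keeping each signal or reward of $f$ about an agent $b$ with probability $1/3$, and otherwise replacing it by $\one\{b=a\}$. The firm makes at most $2nt$ observations in $t$ rounds. If all are kept, the processes agree until the first test after round $t$, because the action of $f$ is forced outside tests.

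In both cases $\nu'$ has strict preferences and $f$ ranks $a$ first. Also, the coupling succeeds with probability at least $9^{-nt}$ given $\omega$. Let $\pi$ be the probability under $\nu$ that $(t,t']$ contains no test. Markov's inequality and Observation~\ref{obs:block} give
\[
U_{\nu'}(t')\ge9^{-nt}\Bigl(\pi-\frac{2U_\nu(t')}{t'}\Bigr)\frac{t'}2 .
\]
By consistency, $\pi=O(9^{nt}(t')^{\gamma-1})$ for some $\gamma\in(0,1)$. Choose an integer $L$ with $L^{1-\gamma}\ge2\cdot9^n$. Taking $t'=L^t$ gives $\pi=O(2^{-t})$.

Let $t_1=1$ and $t_{k+1}=L^{t_k}$. The expected number of intervals $(t_k,t_{k+1}]$ without a test is finite. Changing the base of a tower changes its height by a bounded amount, so $\log^*T-O(1)$ of these intervals end by time $T$. Each test contains a rejection of the required kind.
\end{proof}

\section{Deferred Proofs from Section~\ref{sec:dec}}\label{app:ub}

By Lemma~\ref{lem:gs}, an audit of Algorithm~\ref{alg:main} lasts at most $n(n-1)+2\le m^2$ rounds. The condition $|\VF|=m-n$ says that every agent is matched. Hence all agents keep the same $t\in\mathbb T$ and the same streak, and the streak increases exactly when the transcript repeats. An audit is \emph{wrong} if its run is wrong. The \emph{epoch} of an audit consists of the rounds from its start until the next audit.

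\subsection{Bounding the Time Spent after Wrong Audits}

\begin{lemma}\label{lem:wrong}
Under Algorithm~\ref{alg:main}, the epochs of wrong audits have expected total length $O(W\log^3m)$.
\end{lemma}

\begin{proof}
Let $A(t,j)$ be the event that a wrong audit takes place at time $t$ and ends with streak $j$. The expected length is at most
\begin{equation}\label{eq:sum}
\sum_{j\ge0}\sum_{t\in\mathbb T}\rho_j\,t\,\Pr(A(t,j)).
\end{equation}
For fixed $t$, these events are disjoint and imply $\Lambda\ge t$. The terms with $j\le j_0$ have $\rho_j=8$, so they contribute $O(W\log m)$ by Lemma~\ref{lem:conc}.

For $j>j_0$, put $y=j-j_0$ and $\theta=t/(Wj)$. We claim that, for an absolute constant $C_0$,
\begin{equation}\label{eq:key}
\Pr(A(t,j))\lesssim2^{-3j/2}\psi(t)^{1/4}+2^{-y}j^2\theta^{-1/3}\,\one\{\theta\le C_0\}.
\end{equation}
This suffices. Since $\rho_j\le8\cdot2^j$, the first term contributes $O(W\log m)$ to~\eqref{eq:sum}. For the second term, $t\theta^{-1/3}=Wj\theta^{2/3}$ sums geometrically over $t\in\mathbb T$, and $\rho_j2^{-y}\le8\cdot2^{-\sqrt y}$. Its contribution is therefore
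\[
\lesssim W\sum_{y\ge1}(y+j_0)^3\,2^{-\sqrt y}\lesssim W\log^3m .
\]

To prove~\eqref{eq:key}, fix $t$ and $j$. Define the deterministic times $t_j=t$ and $t_{i-1}=t_i/\rho_{i-1}$. We may assume $t_0\in\mathbb T$, since otherwise $A(t,j)$ is empty. Then $t_i\ge8^it_0\ge8^im^2$. Let $A_i=A(t_i,i)$. These events decrease with $i$. On $A_i$, the audits at $t_0,\dots,t_i$ are consecutive and share one wrong transcript. Let $\mathcal F_i$ be the full history through round $t_i+m^2$, so that $A_i\in\mathcal F_i$.

\medskip\noindent\textbf{Step 1: one comparison must keep failing.}
On $A_0$, consider the first round in which the transcript departs from the correct one. Either some agent applies to a firm worse than its best remaining firm, or the applications are correct and some firm passes over its best applicant. In both cases we obtain two stacks of one participant, labeled $z=1,2$, with means $u_1\ge u_2+\Delta$. We also obtain an offset $0\le\ell\le m^2$, where $\ell=0$ for an agent's error. These are functions of the transcript, and
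\begin{equation}\label{eq:witness}
\hat u_1(t_i+\ell)\le\hat u_2(t_i+\ell)\qquad\text{on }A_i .
\end{equation}
Let $\sigma_z^2$ and $S_z(\cdot)$ be the variance and the centered partial sums of stack $z$. Put $\alpha_z=1$ if its pair belongs to the final matching of the transcript, and $\alpha_z=1/m$ otherwise. Set
\[
Q=\sigma_1^2/\alpha_1+\sigma_2^2/\alpha_2\le m/2 .
\]

\noindent\textbf{Step 2: sample counts.}
Let $N_z(t')$ be the number of entries of stack $z$ that would be read through round $t'$ if the transcript kept repeating. These \emph{planned} counts are $\mathcal F_0$-measurable, as is $Q$. On $A_i$, the actual counts equal the planned ones through round $t_i+m^2$.

Let $i\ge j_0$, so that $2^i\ge m$ and $i\ge1$. The number of rounds that are at most $t_0$, or lie in $(t_l,t_l+m^2]$ for some $l\le i$, is at most
\[
(i+2)t_0\le(i+2)8^{-i}t_i\le\tfrac34\,t_i/m .
\]
In every other round up to $t_i+m^2$, a matched pair is interviewed, while an unmatched pair is interviewed only by round-robin. Hence
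\begin{equation}\label{eq:counts}
\alpha_zt_i/2\le N_z(t')\le2\alpha_zt_i\qquad\text{for }t_i\le t'\le t_i+m^2 .
\end{equation}

\noindent\textbf{Step 3: a concentration event.}
Let $G$ be the event that every stack, with variance $\sigma^2$ and centered sums $S$, satisfies
\[
\max_{N\le2\alpha t_i}|S(N)|\le\sqrt{24\,\sigma^2\alpha t_ij}+6j
\qquad\text{for all }\alpha\in\{1,1/m\}\text{ and }0\le i\le j .
\]
Maximal Bernstein and $m\le2^j$ give $\Pr(G^c)\le8m^2(j+1)e^{-6j}\le4^{-j}$. Therefore
\[
\Pr(A_j\cap G^c)\le\min\{4^{-j},\psi(t)\}\le2^{-3j/2}\psi(t)^{1/4},
\]
which is the first term of~\eqref{eq:key}.

On $A_j\cap G$, relations~\eqref{eq:witness} and~\eqref{eq:counts} give $\Delta\lesssim\sqrt{Qj/t}+mj/t$. Squaring and using $t\ge8^jm^2$, we get, for an absolute $C_0$,
\[
\theta\le C_0\bigl(Q/m+j8^{-j}\bigr)\le C_0 .
\]
This accounts for the indicator in~\eqref{eq:key}. If $\theta\le2C_0j8^{-j}$, then $2^{-y}j^2\theta^{-1/3}\gtrsim1$ and the claim is trivial. Otherwise $A_j\cap G$ requires $Q\ge m\theta/(2C_0)$. From now on we condition on a history in $\mathcal F_0$ for which $A_0$ and this inequality hold.

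\medskip\noindent\textbf{Step 4: each repetition has probability at most about one half.}
Let $i=j_0+h$ with $1\le h\le y$. Write $N_z=N_z(t_i+\ell)$ and $N_z'=N_z(t_{i-1}+m^2)$. By~\eqref{eq:counts} and $\rho_{i-1}\ge8$, we have $N_z'\le N_z/2$. Separate old and new samples by writing
\[
\frac{S_1(N_1)}{N_1}-\frac{S_2(N_2)}{N_2}=X_i^{\rm old}+X_i^{\rm new},\qquad
X_i^{\rm old}=\frac{S_1(N_1')}{N_1}-\frac{S_2(N_2')}{N_2}.
\]
By~\eqref{eq:witness}, the event $A_i$ requires $X_i^{\rm new}\le|X_i^{\rm old}|$. By~\eqref{eq:counts}, the event $G$ implies
\[
G_i:\qquad|X_i^{\rm old}|\le C_1\bigl(\sqrt{Qjt_{i-1}}+mj\bigr)/t_i
\]
for an absolute $C_1$. On $A_{i-1}$, exactly $N_z'$ entries of stack $z$ have been read by round $t_{i-1}+m^2$. Thus $A_{i-1}\cap G_i\in\mathcal F_{i-1}$. On this event and given $\mathcal F_{i-1}$, the variable $X_i^{\rm new}$ is a sum of independent centered terms bounded by $2m/t_i$. Its variance is
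\[
\sum_z\frac{\sigma_z^2(N_z-N_z')}{N_z^2}\ge\sum_z\frac{\sigma_z^2}{2N_z}\ge\frac Q{4t_i}.
\]
Berry--Esseen now gives $\Pr(A_i\mid\mathcal F_{i-1})\le\frac12+\delta_h$ on $A_{i-1}\cap G_i$, where $\delta_h$ is $\mathcal F_0$-measurable and
\[
\delta_h\lesssim\sqrt{\frac j{\rho_{i-1}}}+\frac{mj}{\sqrt{Qt_i}}\lesssim\sqrt j\,2^{-h/4}+j\,\theta^{-1/2}\,2^{-3h/2}.
\]
The last step uses $\rho_{i-1}\gtrsim2^{h/2}$ and $Qt_i\gtrsim m^3\theta\,8^i$.

Let $h_*$ be the least nonnegative integer with $2^{h_*}\ge j^2\theta^{-1/3}$. Because $\theta\le C_0$, we have $2^{h_*}\lesssim j^2\theta^{-1/3}$, and $\delta_h\lesssim2^{-(h-h_*)/4}$ for $h>h_*$. These errors have a bounded sum. Successive conditioning gives
\[
\Pr(A_j\cap G\mid\mathcal F_0)\le\prod_{h_*<h\le y}\bigl(\tfrac12+\delta_h\bigr)\lesssim2^{h_*-y}\lesssim2^{-y}j^2\theta^{-1/3},
\]
and this also holds when the product is empty. This proves~\eqref{eq:key}.
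\end{proof}

\subsection{Proof of Theorem~\ref{thm:ub}}
\begin{proof}
Set aside the first $m^2$ rounds, the epochs of wrong audits, the audits at times $t\le\Lambda$, and the first audit after $\Lambda$. Audit times are distinct multiples of $m^2$, so the audits at times $t\le\Lambda$ occupy at most $\Lambda$ rounds. By Lemmas~\ref{lem:conc} and~\ref{lem:wrong}, the expected number of rounds set aside is at most $\Gamma=O(m^2+W\log^3m)$. Each adds at most one to each quantity in~\eqref{eq:ub}.

Every remaining audit is correct and repeats its predecessor, so nobody abstains in its check round. Every remaining round outside a $\GS$ run plays $\mu^*$. By Lemma~\ref{lem:gs}, each remaining run adds at most $\one\{f\in\HH_a\}$ to $K_{a,f}$, at most $u_a^*|\HH_a|$ to $R_a^+$, and at most $\sum_a|\HH_a|$ to $U^*$.

Suppose that $k$ audits take place at times in $(\Lambda,T)$. The $i$-th of them ends with streak at least $i-1$, and $\rho_j$ is nondecreasing. Hence $\prod_{j=0}^{k-2}\rho_j\le T$. With $Y=(k-2-j_0)^+$, this gives
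\[
\lg T\ge\sum_{y=1}^Y(y-\sqrt y-1)\ge Y^2/2-2Y^{3/2}.
\]
So $k\le\sqrt{2\lg T}+O((\lg T)^{1/4}+\log m)$, as required.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}
\begin{proof}
Every run ends before the next restart. After it ends, each firm has at most one applicant, so the matching persists. The first restart after $\Lambda$ occurs by time $\max\{m^2,2\Lambda,\phi(\Lambda)+1\}$. Lemma~\ref{lem:conc} bounds the expectation of this time by the stated $\Gamma$. All runs from then on are correct. Hence~\eqref{eq:ub} holds whenever $\kappa(T)$ bounds the number of restarts before $T$.

In case (i), $t_k\ge2^{p^{k-1}}$, so there are at most $g_p(T)+1$ restarts. In case (ii), put $x_k=\sqrt{t_k}/4$. Then $x_5\ge2$, and $x_{k+1}\ge2^{2x_k-2}\ge2^{x_k}$ for $k\ge5$. So there are at most $\log^*T+O(1)$ restarts.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:signal}}
\begin{proof}
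Put $r_0=32$ and $r_{j+1}=2^{\lceil\sqrt{r_j}\rceil}$. The first audit is at time $2m^2$ and has level $0$. In an audit at time $t$ with level $j$, all participants freeze their estimates. A participant is \emph{confident} if any two of its estimates differ by more than $2w$, where $w^2=2m\ln(mr_j)/t$.

The audit begins with a $\GS$ run on the frozen lists of both sides. In the next $m$ rounds, $a_1$ and $a_2$ apply together to each firm in turn while the other agents abstain. Each firm hires $a_1$ if it is confident and $a_2$ otherwise. In a final check round, an agent applies to its partner from the run if it is confident and abstains otherwise. Agent $a_1$ also abstains if some firm was not confident.

The audit \emph{succeeds} if nobody abstains in the check round, which everyone can see from $\VF$. After a success, the next audit has time $r_jt$ and level $j+1$. After a failure, it has time $2t$ and level $j$. The matching from the run is played in between. Each audit takes at most $2m^2$ rounds.

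A successful audit can be wrong only if some estimate has error greater than $w$. For fixed $(t,j)$, maximal Hoeffding bounds this probability by $4m^2(mr_j)^{-4}\le r_j^{-4}$. Using $\min\{r_j^{-4},\psi\}\le r_j^{-2}\psi^{1/2}$, the epochs of wrong audits have expected total length at most
\[
\sum_{t\in\mathbb T}2t\,\psi(t)+\sum_{j\ge0}\frac1{r_j}\sum_{t\in\mathbb T}t\,\psi(t)^{1/2}\lesssim W\log m .
\]

It remains to count audits. An audit of level $j\ge1$ has $t\ge r_{j-1}$. As in the preceding proof, there are therefore at most $\log^*T+O(1)$ successes before $T$. The same inequality gives $\ln(mr_j)\lesssim\sqrt t$, so $w\le\Delta/4$ once $t\ge CW^2$ for an absolute $C$.

Define $\Lambda'$ like $\Lambda$, with threshold $\Delta/4$. The proof of Lemma~\ref{lem:conc} gives $\E\Lambda'\lesssim W\log m$. Every audit after $\max\{CW^2,\Lambda'\}$ succeeds. Audit times at least double, so Jensen's inequality bounds the expected number of failures by $O(\log W)$. Finally, $m^2\log W\lesssim m^2\log m+W$.
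\end{proof}

\section{Optimality of the Results for Signed Regret}\label{app:opt}

The upper bounds apply to $R_a$ by~\eqref{eq:rel}. We now give lower bounds whose hypotheses and conclusions involve only $R_a$.

An instance has \emph{common values} if $u_{a,f_i}=v_i$ for every agent $a$, where $v_1>\dots>v_m>0$. In every submarket, the best firm and its favorite agent rank each other first. Such an instance is thus $\alpha$-reducible in the sense used in~\cite{src}. Its stable matching is unique and fills $f_1,\dots,f_n$, so optimal and pessimal regret coincide.

\begin{proposition}\label{prop:signed}
(i) Let firms be myopic. Suppose that $\max_aR_a(T)\le C(\lg T)^C\Delta^{-2}$ on all common-value instances, for all $T\ge2$. Then on each such instance,
\[
\liminf_{T\to\infty}\frac{\max_aR_a(T)}{\sqrt{2\lg T}}\ge\frac{(n-1)v_n}2 .
\]

(ii) Let the hiring rules be arbitrary. Suppose that on each common-value instance, $\max_aR_a(T)=O(T^\gamma)$ for some $\gamma<1$. Then on each such instance, $\max_aR_a(T)\ge\frac{v_n}2\log^*T-O(1)$.
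\end{proposition}

Theorem~\ref{thm:ub} bounds the limit in (i) by $n-1$ for Algorithm~\ref{alg:main}. Part (ii) shows that no algorithm without deferral has the bounded regret of the decentralized algorithms of~\cite{src}.

\begin{proof}
Let $d=\min\{v_1-v_2,\dots,v_{m-1}-v_m,v_m\}$. For a matching $M$, write $x_a=u_{a,M(a)}$. Since $\sum_ax_a^2\le\sum_a(u_a^*)^2$,
\[
\sum_au_a^*(u_a^*-x_a)\ge\frac12\sum_a(u_a^*-x_a)^2\ge\frac{d^2}2\,\one\{M\ne\mu^*\}.
\]
If $M$ leaves $k$ agents unmatched, then $\sum_a(u_a^*-x_a)\ge kv_n$. Summing both inequalities over rounds gives
\begin{equation}\label{eq:signed}
U(T)\le\frac{2n}{d^2}\max_aR_a(T),\qquad\sum_aR_a(T)\ge v_n\sum_{a,f}\E K_{a,f}(T).
\end{equation}
Changing the distributions of a firm preserves common values and $d$. The first inequality therefore supplies the hypotheses needed in Theorems~\ref{thm:lb} and~\ref{thm:star}. There are $n(n-1)/2$ pairs with $f\in\HH_a$, and they involve $n-1$ firms. The second inequality now gives both claims.
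\end{proof}

Theorem~\ref{thm:lb} uses the full class of distributions on $[0,1]$ and an unknown horizon. Neither is responsible for the order $\sqrt{\log T}$.

\begin{proposition}\label{prop:bern}
Let $n=m=2$ and let firms be myopic. With the infimum taken over centralized policies that know $T$,
\[
\inf\ \sup_{\nu\ \mathrm{Bernoulli}}\ \Delta(\nu)^2\max_aR_a(T)=\Theta\bigl(\sqrt{\log T}\bigr)\qquad\text{as }T\to\infty .
\]
\end{proposition}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:ub}. For the lower bound, fix a policy and let $g$ be its supremum. Give both agents the means $(1,\frac12)$ and give $f_2$ the means $(1,0)$. By~\eqref{eq:signed}, $U(T)\le16g/\Delta^2$ for any distinct means of $f_1$.

First give $f_1$ the means $(1,0)$, so that $U(T)\le64g$. Put $k=\lceil128g\rceil+1$. With probability at least $1/2$, there are at most $k$ unstable rounds. Call a round a \emph{test} if both agents apply to $f_1$. Every test is unstable and is won by $a_1$.

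Put $h=\lfloor\lg T/(2k+1)\rfloor$ and suppose that $h>k$. Consider the intervals $(2^{ih},2^{(i+1)h}]$ for $1\le i\le2k$. By averaging, one of them, say $(t,2^ht]$, has the following property. With probability at least $1/4$, it contains no test and there are at most $k$ unstable rounds in all.

Now give $f_1$ the means $(\frac12-\eta,\frac12+\eta)$, where $\eta=1/(32\sqrt t)$, and keep all other randomness. For any two sample counts in $[1,t]$, the event $\hat u_{f_1,a_1}>\frac12\ge\hat u_{f_1,a_2}$ has probability at least $1/8$ under fair coins. By Pinsker's inequality, its actual probability is at least $\frac18-2\eta\sqrt t=\frac1{16}$. Apply Harris's inequality after negating the signals about $a_1$. Given the other randomness, on the event above, $a_1$ wins all the tests up to time $t$ with probability at least $16^{-k}$. The two processes then agree through round $2^ht$. By Observation~\ref{obs:block},
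\[
\tfrac14\,16^{-k}(2^ht-k)\le\frac{16g}{(2\eta)^2}\le32kt .
\]
Since $2^ht\ge2k$, this gives $2^h\le256k\cdot16^k$ and so $h\le13k$. The same bound is trivial if $h\le k$. Hence $\lg T\le(13k+1)(2k+1)$, and $g\gtrsim\sqrt{\log T}$ for large $T$.
\end{proof}

\section{Related Work}

\subsection{Learning in Matching Markets}
The model, round-robin interviews, and signaling by abstention are due to Mirfakhar et al.~\cite{src}. With deferral and vacancy-only feedback, they bound the regret in general markets by $O(n^4m^2/\Delta^2)$, measured against the worst stable partner. Our proofs do not use their bounds. Without interviews, two-sided uncertainty is studied in~\cite{pagare,basu,ath}, where the regret bounds grow at least logarithmically. For a single learner, free observations or hints can make regret bounded~\cite{deg,hints}. In our setting, the difficulty is that the firms hold half of the free observations and cannot volunteer them.

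\subsection{Recovery versus Maintenance}
The closest lower bounds are those of Chen, Gao and Zhang~\cite{chen}, for markets with unannounced departures. Their agents must also disrupt a correct matching in order to test it. They show that linear recovery time costs $\Theta(\log T)$ mismatched rounds, that recovery time $t^\alpha$ costs $\Theta(\log\log T)$, and that the general cost is an iteration count of the recovery function. The fixed schedules of Theorem~\ref{thm:fixed} and the interval argument for Theorem~\ref{thm:star} are of the same type as theirs.

A departure can happen at any time, so earlier tests give no evidence against it. In our static market, each rejection of an agent is worth asymptotically one bit against a near-tie. This accumulation of evidence produces the rate $\sqrt{2\lg T}$, and Lemmas~\ref{lem:couple} and~\ref{lem:wrong} quantify it from the two sides.

\subsection{Related Techniques}
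Rerunning Gale--Shapley in phases of growing length appears in~\cite{bss}. Lengthening an interval after agreement and resetting it after disagreement is familiar from the Trickle protocol~\cite{trickle}. Iterated logarithms arise in anytime batched bandits~\cite{jin}. Maran et al.~\cite{maran} study a single learner that sees only the ranking of empirical means. There the ranking is shown in every round, whereas here each comparison costs a rejection.

\section{Future Directions and Open Questions}\label{app:open}
\begin{itemize}
\item \textbf{Removing the vacancy signal.} Algorithm~\ref{alg:main} uses $\VF(t)$ only to keep the agents synchronized. We do not know whether~\eqref{eq:main} can be attained in general markets when agents see only their own rejections.
\item \textbf{Restricted signal families.} If a policy need only be efficient on Bernoulli instances, the estimates of third agents might serve as useful thresholds. The exact constant for that class remains open.
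\item \textbf{Other hiring rules.} Myopic firms give the efficient rate $\sqrt{\log T}$, and the best hiring rules give $\log^*T$. The rate for firms that hire by upper confidence bounds or posterior sampling is not determined here.
\end{itemize}

\end{document}
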